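# ON THE LIMITS OF SHRINKAGE R-ESTIMATION UNDER A GENERAL QUADRATIC LOSS

Claude

*Autonomous unpublished manuscript*

**Summary.** For a diagonally symmetric $p$-variate distribution ($p\ge3$), under local alternatives and the usual regularity conditions, we determine how much can be gained by an estimator whose asymptotic risk nowhere exceeds that of the R-estimator of location. Let $Q$ be the loss matrix, $\Gamma$ the asymptotic dispersion matrix, and $T_k$ the sum of the characteristic roots of $Q\Gamma$ from the $k$th largest onward. The best reduction in risk that can be maintained over the unit noncentrality ellipsoid is, up to absolute constants,
$$\sqrt{T_1T_2}\big/\{2+\log(T_2/T_3)\},$$
and a similar formula holds for every larger ellipsoid. The formula also governs the size of the preliminary signed rank test that such an estimator can contain. As $p\to\infty$ (after $n$), a test of fixed level is possible when the effective rank of $Q\Gamma$ exceeds one multiple of $\sqrt p$, and impossible below another. Both multiples are found exactly. The negative results cover estimators that depend asymptotically on the data through the R-estimator, and all estimators when the distribution and the scores are normal.

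*AMS Subject Classification:* 62C15, 62C20, 62G05.

*Key Words & Phrases:* Asymptotic risk, effective rank, James-Stein rule, local alternatives, minimaxity, preliminary test, R-estimators.

## 1. Introduction.

The mean of a normal sample is inadmissible in three or more dimensions (Stein, 1956; James and Stein, 1961). Sen and Saleh (Mimeo No. 1437; see also 1985) carried this phenomenon over to rank estimators. Let $X_1,\dots,X_n$ be i.i.d. with continuous d.f. $F(x-\theta)$, $x\in E^p$, $p\ge3$, where $F$ is diagonally symmetric about $0$. For a given positive definite (p.d.) matrix $Q$, the loss is
$$n(\delta_n-\theta)'Q(\delta_n-\theta).\tag{1.1}$$
Let $\hat\theta_n$ be the R-estimator, $\hat\Gamma_n$ an estimator of its asymptotic dispersion matrix $\Gamma$, and $L_n$ the signed rank statistic for testing $\theta=0$. Their estimator is
$$\hat\theta_n^S=1(L_n\ge\varepsilon)\,\{I-c\,\mathrm{ch}_p(Q\hat\Gamma_n)L_n^{-1}Q^{-1}\hat\Gamma_n^{-1}\}\hat\theta_n,\qquad 0<c<2(p-2),\tag{1.2}$$
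where $\mathrm{ch}_p$ is the smallest characteristic root. They showed that it improves on $\hat\theta_n$ under local alternatives as $\varepsilon\downarrow0$, and left the choice of $\varepsilon$ open.

Rank statistics are not affine invariant, so the roots $\tau_1\ge\dots\ge\tau_p$ of $Q\Gamma$ depend on the unknown $F$ and may be very unequal. This raises two questions about (1.2). Its improvement is tied to the smallest root: how much more is possible? Its preliminary test has an arbitrarily small acceptance region: how large can that region be?

For a normal mean with unequal roots, minimax estimators go back to Bock (1975) and Berger (1976). The closest earlier results on the first question are those of Berger (1982) and Tan (2015). They guarantee a reduction in Bayes risk of the order of the sum of the Bayes "importances" of the coordinates with the two largest left out; for a prior on the scale of the sampling error, this order is $T_3=\sum_{j\ge3}\tau_j$. We show that the optimal order is instead the one displayed in the Summary (Theorems 1 and 2). The difference is unbounded. For roots $(K,1,1)$ the optimal order is $\sqrt K$ rather than $1$, and for roots $(K,K,1)$ it is $K/\log K$ rather than $1$.

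On the second question, Sclove, Morris and Radhakrishnan (1972) improved on preliminary test estimators, and Zhou and Hwang (2005) and Maruyama (2014) gave minimax thresholding rules for equal roots. For general roots, the positive part of Bock's estimator accommodates $\varepsilon\le2(r-2)$, where $r=\mathrm{Tr}(Q\Gamma)/\tau_1$ is the effective rank. A test of fixed level then requires $r$ to be about $p/2$ or more. We characterize the possible $\varepsilon$ up to absolute constants in a spectral criterion (Theorem 3), and show that the critical order of $r$ is $\sqrt p$ (Theorem 4).

Section 2 defines the estimators. Section 3 specifies the class of competitors and states the results, which are proved in Section 4. Comments follow in Section 5.

## 2. The proposed estimators.

The $j$th coordinate of $\hat\theta_n$ is the point at which the signed rank statistic of $X_{1j}-b,\dots,X_{nj}-b$ changes sign as a function of $b$. The statistic $L_n$ is the standardized quadratic form in these $p$ statistics at $b=0$. Let $K_n$ denote the alternative $\theta=n^{-1/2}\lambda$. We assume only the following.

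**(A1)** $\hat\theta_n$ is translation equivariant. At $\theta=0$, we have $n^{1/2}\hat\theta_n=n^{-1/2}\sum_i\xi(X_i)+o_p(1)$ and $nE\hat\theta_n\hat\theta_n'\to\Gamma$, where $E\xi=0$ and $E\xi\xi'=\Gamma$ is p.d.

**(A2)** Under $K_n$, $L_n-n\hat\theta_n'\Gamma^{-1}\hat\theta_n\to0$ in probability.

**(A3)** $\hat\Gamma_n$ is p.d., translation invariant and consistent.

For nonsingular $\Gamma$ these are standard facts under the regularity conditions of Sen and Saleh; see their (2.19), (4.5)–(4.7) and (4.31), Puri and Sen (1971), and Sen (1980).

Call $M$ *canonical* if $M\Gamma M'=I$ and $Q=M'\mathrm{Diag}(\tau)M$. Under $K_n$, $n^{1/2}M\hat\theta_n$ converges in law to
$$Z\sim N_p(\mu,I),\qquad \mu=M\lambda,\qquad \Delta=|\mu|^2=\lambda'\Gamma^{-1}\lambda .$$
The loss of a *rule* $d(Z)$ is $|d-\mu|_\tau^2=\sum\tau_j(d_j-\mu_j)^2$, and $\langle\cdot,\cdot\rangle_\tau$ is the associated inner product. Put $T_k=\sum_{j\ge k}\tau_j$.

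**The rate.** For a positive vector $w$, put
$$W_k=\sum_{j\ge k}w_j,\qquad \ell=2+\log(W_2/W_3),\qquad \Lambda(w)=\sqrt{W_1W_2}/\ell .\tag{2.1}$$
As a function of $(W_1,W_2,W_3)$, $\Lambda$ is homogeneous of degree one and nondecreasing in each argument.

For $s\ge1$, define $\vartheta>0$ and $v_3,\dots,v_p$ by $v_j=(\sqrt{\tau_j}/\vartheta-1)_+$ and $\sum_{j\ge3}v_j=s$. Set $v_1=v_2=s$ and
$$w_j(s)=\tau_j/(1+v_j),\qquad B(s)=\Lambda(w(s)).\tag{2.2}$$
The $v_j$, $j\ge3$, are the allocation of Pinsker (1980). By the Kuhn–Tucker conditions they minimize $\sum_{j\ge3}\tau_j/(1+v_j)$ subject to $v_j\ge0$ and $\sum_{j\ge3} v_j\le s$. Hence each $W_k(s)$ is nonincreasing and each $sW_k(s)$ is nondecreasing. Therefore
$$B(s)\text{ is nonincreasing},\qquad sB(s)\text{ is nondecreasing},\qquad \tfrac12\Lambda(\tau)\le B(1)\le\Lambda(\tau).\tag{2.3}$$

**The rules.** Given $w$ with $w_1\ge w_2$, write
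$$\kappa=W_3,\quad w_*=\max_{j\ge3}w_j,\quad a=w_1^{-1/2},\quad b=w_2^{-1/2},\quad R=\max(b,\kappa^{-1/2}).$$
Let $y_j=z_j/\sqrt{\tau_j}$ and $\varrho=(y_1^2+y_2^2)^{1/2}$, and let $\chi$ be the indicator of $\{\sum_{j\ge3}w_j^2y_j^2\le4\kappa\}$. We combine three vector fields.

The first is of the Berger–Tan type. With $k_1=k_2=w_*$ and $k_j=w_j$ for $j\ge3$, put
$$f^0_j=-\kappa k_jy_j/N,\qquad N=\kappa+\sum_jk_j^2y_j^2 .\tag{2.4}$$

The second acts in the plane of the first two coordinates:
$$f^1=-\chi\,\omega(\varrho)\varrho^{-2}(y_1,y_2,0,\dots,0).\tag{2.5}$$
Here $\omega(\varrho)=2/\{2+\log(5R/\varrho)\}$ on $[5b,5R]$. It equals $\omega(5b)\varrho^2/(25b^2)$ on $[0,5b]$, and $\{2-\varrho/(5R)\}_+$ beyond $5R$.

The third acts on the first coordinate:
$$f^2=-\eta\,\chi\,1(|y_2|\le3b)\,(q(y_1),0,\dots,0),\qquad \eta=\sqrt{W_2}/\ell .\tag{2.6}$$
Here $q$ is odd, rises linearly from $0$ to $1$ on $[0,3a]$, falls linearly to $0$ on $[3a,3a+b]$, and vanishes thereafter.

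Put
$$f=\tfrac12f^0+\tfrac1{100}f^1+\tfrac1{2100}f^2.\tag{2.7}$$
Then $f_j=-\beta_jy_j$, where $\beta_j\ge0$ is even in every coordinate. Define
$$d^w_j(z)=(1-\beta_j/\tau_j)_+z_j,\qquad d^{(s)}=d^{w(s)}.\tag{2.8}$$

For a preliminary test with critical value $\varepsilon>0$, let $h_i(\Delta)=H_i(\varepsilon;\Delta)$, where $H_i(\cdot;\Delta)$ is the noncentral chi square d.f. with $i$ degrees of freedom. Put
$$\nu_k=\frac{\tau_12^kh_{p+2}(2^k)}{B(2^k)},\qquad \nu=\sum_{k\ge0}\nu_k,\qquad d^{(s,\varepsilon)}=\tfrac12d^{(s)}+\tfrac12\sum_{k\ge0}\frac{\nu_k}{\nu}\,d^{(2^{k+1})}.\tag{2.9}$$
The series for $\nu$ converges by (2.3), since $h_{p+2}$ decays faster than any power.

**The estimators.** Compute $\hat\Gamma$ from the first $[\sqrt n]$ observations only, and let $(\hat M,\hat\tau)$ be a measurable choice of canonical form for it. To a rule $d(z;\tau)$ and a number $\varepsilon\ge0$ we associate
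$$\delta_n=1(L_n\ge\varepsilon)\,n^{-1/2}\hat M^{-1}d(n^{1/2}\hat M\hat\theta_n;\hat\tau).\tag{2.10}$$
We write $\delta_n^{(s)}$ for the estimator obtained from $d^{(s)}$ with $\varepsilon=0$, and $\delta_n^{(s,\varepsilon)}$ for that obtained from $d^{(s,\varepsilon)}$. Neither requires knowledge of $F$.

## 3. Preliminaries on asymptotic dominance.

The asymptotic risk of $\hat\theta_n$ is $T_1$. Define the *gains* of a sequence of estimators and of a rule by
$$G(\delta,\lambda)=T_1-\limsup_nE\{n(\delta_n-\theta)'Q(\delta_n-\theta)\mid K_n\},\qquad G(d,\mu)=T_1-E_\mu|d(Z)-\mu|^2_\tau .$$
A sequence or a rule is *dominating* if its gain is everywhere nonnegative. For rules this is minimaxity.

When $\hat\theta_n$ is inefficient, it can be improved without any shrinkage. So, like Sen and Saleh, we restrict the competitors. A sequence is *of R-type* if, along some subsequence and for every $\lambda$, $(n^{1/2}\delta_n,n^{1/2}\hat\theta_n)$ converges in law under $K_n$ to a pair $(D,X)$ such that the conditional law of $D$ given $X$ does not depend on $\lambda$. This includes (1.2) and the usual preliminary test estimator.

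Write $A=\{z:|z|^2<\varepsilon\}$. Call a rule *diagonal* if $d_j=\phi_j(z)z_j$, where $\phi_j\le1$ is even in each coordinate.

**Lemma 1.**

(a) *For a dominating sequence of R-type there is a rule $d$ with $G(d,M\lambda)\ge G(\delta,\lambda)$ for all $\lambda$. If $\delta_n=0$ whenever $L_n<\varepsilon$, then $d=0$ a.e. on $A$.*

(b) *If $F$ is normal and normal scores are used, every dominating sequence is of R-type.*

(c) *Let $d(z;\tau)$ be diagonal with $\phi_j\ge0$. Suppose that, for each $\tau$, it is jointly continuous at $(z,\tau)$ for almost every $z$. Then (2.10) is of R-type, and $G(\delta,\lambda)\ge\inf_{|\mu|^2=\Delta}G(d1_{A^c},\mu)$.*

*Proof.* (a) Take $d(z)=E(MD\mid MX=z)$ and apply the inequalities of Fatou and Jensen. In the second case (A2) gives $D=0$ a.s. on $\{MX\in A\}$.

(b) Here $n^{1/2}(\hat\theta_n-\bar X_n)=o_p(1)$. The pair is tight at $\lambda=0$, so it converges along a subsequence. The likelihood ratio of $K_n$ converges jointly with it to $\exp(\lambda'\Gamma^{-1}X-\Delta/2)$, a function of $X$ alone. Le Cam's third lemma gives the claim.

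(c) By (A1), $\hat M$ and $n^{1/2}\hat\theta_n$ are asymptotically independent. By (A3), $\hat\tau\to\tau$ in probability, and $\hat M$ is tight with a law free of $\lambda$. Every subsequence therefore has a further one along which $n^{1/2}\delta_n$ converges, jointly with $n^{1/2}\hat\theta_n$, to $M^{-1}(d1_{A^c})(MX)$. Here $M$ is a possibly random canonical matrix independent of $X$.

Since $0\le\phi_j\le1$, we have $\delta_n'Q\delta_n\le\hat\theta_n'Q\hat\theta_n$. The losses are thus uniformly integrable by (A1). The limiting gain is $EG(d1_{A^c},M\lambda)$, and $|M\lambda|^2=\Delta$. ∎

The rules (2.8) and (2.9) satisfy the hypotheses of (c). Their parameters are continuous in $\tau$, and their discontinuities lie on countably many smooth surfaces.

We use the standard identities (Judge and Bock, 1978)
$$E_\mu Z_j1_A=\mu_jh_{p+2}(\Delta),\qquad E_\mu Z_j^21_A=h_{p+2}(\Delta)+\mu_j^2h_{p+4}(\Delta),\qquad h_i'=-\tfrac12(h_i-h_{i+2})<0.\tag{3.1}$$
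For any rule of finite risk,
$$G(d1_{A^c},\mu)=G(d,\mu)-E_\mu1_A\{|\mu|_\tau^2-|d-\mu|_\tau^2\}.\tag{3.2}$$

**Lemma 2.** *For a diagonal rule, replacing $\phi_j$ by $(\phi_j)_+$ does not decrease the gain. Moreover,*
$$G(d1_{A^c},\mu)\ge G(d,\mu)-2\tau_1\Delta\,h_{p+2}(\Delta).\tag{3.3}$$

*Proof.* Given $|Z_1|,\dots,|Z_p|$, the conditional mean of $\mu_jZ_j$ is nonnegative. This yields the first claim, as in Baranchik (1964). It also shows that $E1_A\langle\mu,d\rangle_\tau\le E1_A\langle\mu,Z\rangle_\tau$. The expression in braces in (3.2) is at most $2\langle\mu,d\rangle_\tau$, so (3.1) gives (3.3). ∎

We can now state the results. Conditions (A1)–(A3) are assumed throughout. The constants $c_i$ and $C_i$ are positive and absolute; in particular they do not depend on $p$. By Lemma 1(b), the words "of R-type" may be deleted when $F$ and the scores are normal. That case already realizes every p.d. $\Gamma$.

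**Theorem 1.** *Let $s\ge1$.*

(a) *The sequence $\delta_n^{(s)}$ is dominating, and $G(\delta^{(s)},\lambda)\ge c_1B(s)$ whenever $\lambda'\Gamma^{-1}\lambda\le s$.*

(b) *Every dominating sequence of R-type has $G(\delta,\lambda)\le C_1B(s)$ at some $\lambda$ with $\lambda'\Gamma^{-1}\lambda\le s$.*

The next theorem gives the optimal order in the normal problem of Berger (1982) and Tan (2015).

**Theorem 2.** *Let $Z\sim N_p(\mu,I)$, with loss $|d-\mu|^2_\tau$ and independent priors $\mu_j\sim N(0,v_j)$. Number the coordinates so that the importances $w_j=\tau_j/(1+v_j)$ are nonincreasing, and suppose $v_1,v_2\ge1$. The supremum of the prior mean of $G(d,\mu)$ over minimax rules lies between $c_1\Lambda(w)$ and $C_2\Lambda(w)$.*

Call $\varepsilon>0$ *attainable* if some dominating sequence of R-type vanishes whenever $L_n<\varepsilon$. Put
$$\Psi(\varepsilon)=\sup_{s\ge1}\ \tau_1s\,H_{p+2}(\varepsilon;s)/B(s).$$

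**Theorem 3.**

(a) *If $\Psi(\varepsilon)\le c_3$, then $\varepsilon$ is attainable. Indeed, for each $s\ge1$, $\delta_n^{(s,\varepsilon)}$ is dominating and gains at least $c_1B(s)/2$ whenever $\Delta\le s$.*

(b) *If $\varepsilon$ is attainable, then $\Psi(\varepsilon)\le C_3$.*

(c) *Up to factors depending only on $p$, the supremum of the attainable $\varepsilon$ is*
$$\Big\{\frac{(\tau_2/\tau_1)^{1/2}}{2+\log(\tau_2/\tau_3)}\Big\}^{2/(p+2)}.\tag{3.4}$$

Thus no fixed $\varepsilon>0$ serves for all $F$, however an R-type estimator is defined after the test rejects.

Finally, fix a level $\alpha\in(0,1)$. With $\Phi$ the standard normal d.f. and $x=\Phi^{-1}(1-\alpha)$, put
$$\gamma_-=\sup_{u>0}u\,\Phi(x-u),\qquad \gamma_+=\sup_{u>0}u\sqrt{\Phi(x-u)} .$$

**Theorem 4.** *Consider a sequence of problems with $p\to\infty$, the limit in $n$ being taken first. Suppose that $r=T_1/\tau_1$ satisfies $r/\sqrt{2p}\to\gamma\in[0,\infty]$. Let $\varepsilon=\chi_p^2(\alpha)$ be the upper $\alpha$ point of the central chi square law.*

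(a) *If $\gamma<\gamma_-$, then $\varepsilon$ is not attainable for large $p$.*

(b) *If $\gamma>\gamma_+$, then $\varepsilon$ is attainable for large $p$.*

(c) *For each $\gamma\in(\gamma_-,\gamma_+)$, each of these conclusions holds for some sequence of roots.*

For $\alpha=.05$, the two thresholds for $r$ are approximately $1.18\sqrt p$ and $1.70\sqrt p$.

## 4. Asymptotic dominance results.

By Lemma 1 it is enough to work with rules. Below, $C$ denotes an absolute constant that may change from line to line.

### The gain of the proposed rules.

For a vector field $f(y)$, put $\mathcal Df=-2\,\mathrm{div}f-|f|^2$. In (2.4)–(2.7), each $f_j$ is bounded and is Lipschitz in $y_j$. The indicators cause no difficulty, since they involve only coordinates in which the corresponding field has no component. By the identity of Stein (1981), the rule $z_j+f_j/\sqrt{\tau_j}$ has gain $E\,\mathcal Df(Y)$, where $Y_j=Z_j/\sqrt{\tau_j}$. By Lemma 2,
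$$G(d^w,\mu)\ge E_\mu\,\mathcal Df(Y).\tag{4.1}$$

**Lemma 3.** *Suppose $w_1\ge w_2$ and $w_*^2\le\kappa w_2$. Then $\mathcal Df\ge0$ a.e., and $\mathcal Df\ge\Lambda(w)/3150$ a.e. on*
$$\mathcal E=\{|y_1|\le3a,\ |y_2|\le3b,\ \chi=1\}.$$

*Proof.* The operator $\mathcal D$ is concave, $\mathcal D0=0$, and the weights in (2.7) sum to less than one. So $\mathcal Df$ is at least the same weighted sum of the $\mathcal Df^i$.

*First field.* We have $\sum k_j=\kappa+2w_*$ and $\sum k_j^3y_j^2\le w_*N$. Hence $\mathrm{div}f^0\le-\kappa^2/N$. Also $|f^0|^2\le\kappa^2/N$, so that $\mathcal Df^0\ge\kappa^2/N>0$. The hypothesis and $w_*\le\kappa$ give $w_*^2R^2\le\kappa$. Therefore
$$\mathcal Df^0\ge\kappa/105\qquad\text{on }\{\chi=1,\ \varrho\le10R\}.\tag{4.2}$$

*Second field.* We have $\mathcal Df^1=\chi(2\omega'/\varrho-\omega^2/\varrho^2)$. This vanishes for $5b<\varrho<5R$ and for $\varrho>10R$. For $5R<\varrho<10R$ it is at least $-3\chi/(25R^2)\ge-3\chi\kappa/25$. After weighting, (4.2) covers this deficit.

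Since $2/\ell\le\omega(5b)\le1$, for $\varrho<5b$ we have
$$\mathcal Df^1\ge3\chi\,\omega(5b)/(25b^2)\ge6\chi w_2/(25\ell).$$
Thus $\frac12\mathcal Df^0+\frac1{100}\mathcal Df^1$ is nonnegative a.e. On $\mathcal B=\{\chi=1,\ \varrho\le5b\}$ it is at least
$$\frac{\kappa}{210}+\frac{6w_2}{2500\,\ell}\ge\frac{W_2}{420\,\ell}.\tag{4.3}$$

*Third field.* Since $a\le b$, the support of $f^2$ lies in $\mathcal B$, and on this support $\mathcal Df^2=2\eta q'-\eta^2q^2$. Now $\eta/b\le W_2/\ell$ and $\eta^2\le W_2/(2\ell)$. Hence
$$\mathcal Df^2\ge\frac{2\eta}{3a}1_{\mathcal E}-\frac{5W_2}{2\ell}1_{\mathcal B}.$$
After division by $2100$, the negative term uses half of (4.3). So $\mathcal Df\ge0$, and on $\mathcal E$,
$$\mathcal Df\ge\frac{W_2}{840\,\ell}+\frac{\sqrt{w_1W_2}}{3150\,\ell}\ge\frac{\Lambda(w)}{3150},$$
because $\sqrt{W_1}\le\sqrt{w_1}+\sqrt{W_2}$. ∎

By Markov's inequality, $P(Y\in\mathcal E)\ge1-\frac19-\frac19-\frac14>\frac12$ whenever
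$$w_1EY_1^2\le1,\qquad w_2EY_2^2\le1,\qquad \sum_{j\ge3}w_j^2EY_j^2\le\kappa.\tag{4.4}$$
We may therefore take $c_1=1/6300$.

*Proof of Theorem 1(a).* Let $w=w(s)$ and $|\mu|^2\le s$. Since $EY_j^2=(1+\mu_j^2)/\tau_j$, the first two inequalities in (4.4) hold. For $j\ge3$ we have $w_j^2/\tau_j\le\vartheta^2$, with equality when $v_j>0$. Thus
$$\sum_{j\ge3}\frac{w_j^2(1+\mu_j^2)}{\tau_j}\le\sum_{j\ge3}\frac{w_j^2}{\tau_j}+\vartheta^2s=\sum_{j\ge3}\frac{w_j^2(1+v_j)}{\tau_j}=\kappa .\tag{4.5}$$
For $j\ge3$, $w_j=\min(\tau_j,\vartheta\sqrt{\tau_j})$, so $w_*=w_3$. Taking $\mu_3^2=s$ in (4.5) gives $w_*^2\le\kappa\tau_3/(1+s)\le\kappa w_2$. Lemma 3, (4.1) and Lemma 1(c) now apply. ∎

The lower bound of Theorem 2 follows in the same way. There $w_*=w_3\le\min(w_2,\kappa)$, and (4.4) holds with equality under the marginal law of $Z$.

### The bound for arbitrary rules.

Let $d$ be dominating, and put
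$$J(\mu)=G(d,\mu)+E_\mu|d(Z)-Z|_\tau^2 .$$
Both terms are nonnegative. Let $\pi$ be a finite measure with finite second moments. Let $m$ be its convolution with the standard normal density, and let $d_\pi=z+\nabla m/m$ be its Bayes rule. The identity of Brown (1971) reads
$$\int G\,d\pi=\mathcal I(\pi)-\int|d-d_\pi|_\tau^2\,m,\qquad \mathcal I(\pi)=\int|d_\pi-z|^2_\tau\,m=\sum_j\tau_j\int\frac{(\partial_jm)^2}{m}.$$
As $G\ge0$, both $\int G\,d\pi$ and $\int|d-d_\pi|^2_\tau m$ are at most $\mathcal I(\pi)$. The triangle inequality gives
$$\int J\,d\pi\le5\,\mathcal I(\pi).\tag{4.6}$$

**Lemma 4.** *Let $w_1\ge w_2>0$, and let $w_j=\tau_j/(1+v_j)$ with $v_j\ge0$ for $j\ge3$. Under $\Pi$, let the coordinates of $\mu$ be independent. Suppose $\mu_j$ is uniform on an interval of half-length $(\tau_j/w_j)^{1/2}$, with arbitrary centre, for $j=1,2$, and is $N(0,v_j)$ for $j\ge3$. Then $\int J\,d\Pi\le C\Lambda(w)$.*

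*Proof.* Use the coordinates $t=(\mu_1/\sqrt{\tau_1},\mu_2/\sqrt{\tau_2})$, shifted so that the rectangle is $P=[-a,a]\times[-b,b]$. Let $\psi$ be Lipschitz, compactly supported and equal to $1$ on $P$. Let $\pi$ be the product of $\psi^2dt$ with the given normal laws. Convolution does not increase Fisher information, so
$$\mathcal I(\pi)\le4e(\psi),\qquad e(\psi)=\int|\nabla\psi|^2+\kappa\int\psi^2 .$$
Since $\pi\ge4ab\,\Pi$, by (4.6) it suffices to find $\psi$ with $e(\psi)\le Cab\,\Lambda(w)$.

If $w_2\le\kappa$, take $\psi=\{1-\sqrt\kappa\,\mathrm{dist}(t,P)\}_+$. Its support has area at most $8b(a+\kappa^{-1/2})$. Hence
$$e(\psi)\le16ab(\kappa+\sqrt{\kappa w_1})\le32ab\sqrt{W_1W_2},$$
and in this case $\ell\le3$.

If $w_2>\kappa$, then $R=\kappa^{-1/2}>b$. Put $\ell_0=1+\log(R/b)$ and
$$\psi=\min\{1,\ \ell_0^{-1}\log_+(2eR/|t|)\}.$$
This equals $1$ for $|t|\le2b$, hence on $P$. Integration in polar coordinates gives $\int|\nabla\psi|^2\le C/\ell_0$ and $\kappa\int\psi^2\le C/\ell_0^2$. Finally, $\ell\le3\ell_0$ and $ab\,\Lambda(w)\ge1/\ell$. ∎

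*Proof of Theorem 1(b).* Let $\mu_1,\mu_2$ be uniform on $[-\sqrt s/4,\sqrt s/4]$. For $j\ge3$ let $\mu_j\sim N(0,v_j/8)$, with $v_j$ as in (2.2). As $s\ge1$, the corresponding weights in Lemma 4 are at most $32w_j(s)$. Hence $\int J\,d\Pi\le CB(s)$.

The events $\{\sum_{j\ge3}\mu_j^2\le s/4\}$ and $\{\mu_1^2\ge s/64\}$ are independent, and each has probability at least $1/2$. So there is a $\mu$ with
$$|\mu|^2\le s/2,\qquad\mu_1^2\ge s/64,\qquad J(\mu)\le CB(s).\tag{4.7}$$
Since $G\le J$, the assertion follows. ∎

*Proof of the upper bound in Theorem 2.* Tile the $(\mu_1,\mu_2)$ plane by rectangles with half-sides $\sqrt{1+v_j}\le\sqrt{2v_j}$, $j=1,2$. Multiply the area of each tile by the maximum on it of the prior density of $(\mu_1,\mu_2)$. These products have a sum bounded by an absolute constant. Since $G\ge0$, Lemma 4 applied to each tile gives the bound. ∎

### The size of the preliminary test.

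*Proof of Theorem 3.* Write $h=h_{p+2}$.

(a) We first show that $\nu\le C\Psi(\varepsilon)$. The function $t\mapsto h(t^2)$ is the probability of a fixed ball under a normal law shifted by $t$ along an axis. It is log-concave by Prékopa (1973). Thus $\zeta_k=\log\{h(2^k)/h(2^{k+1})\}>0$ satisfies $\zeta_{k+1}\ge\sqrt2\,\zeta_k$. By (2.3),
$$2e^{-\zeta_k}\le\nu_{k+1}/\nu_k\le4e^{-\zeta_k}.$$
The ratio exceeds $3/2$ while $\zeta_k\le1/4$. It is below $1/2$ once $\zeta_k\ge3$. At most eight indices lie between these ranges. Hence $\nu\le C\max_k\nu_k\le C\Psi(\varepsilon)$. Choose $c_3$ so that $\Psi(\varepsilon)\le c_3$ implies $\nu\le c_1/16$.

Given $\mu$, choose $k$ with $2^k\le\Delta\le2^{k+1}$, or $k=0$ if $\Delta<1$. By (3.1), $h$ is decreasing and $h(0)\le e^{1/2}h(1)$. The cost of the test in (3.3) is therefore at most
$$4\tau_12^kh(2^k)=4\nu_kB(2^k).$$
All the rules in (2.9) are dominating, and the loss is convex. So
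$$G(d^{(s,\varepsilon)},\mu)\ge\tfrac12G(d^{(s)},\mu)+\frac{\nu_k}{2\nu}\,c_1B(2^{k+1})\ge\tfrac12G(d^{(s)},\mu)+4\nu_kB(2^k).$$
Subtracting the cost leaves at least $\frac12G(d^{(s)},\mu)$, as required.

(b) Let $d$ be dominating and zero on $A$. Then $J(\mu)\ge\tau_1E_\mu Z_1^21_A$. By (3.1) and (4.7),
$$\tau_1\{h(s/2)+s\,h_{p+4}(s/2)/64\}\le CB(s).\tag{4.8}$$
If $h_{p+4}(t)\ge h(t)/2$ for some $t\in[s/2,s]$, then monotonicity gives $h(s)\le2h_{p+4}(s/2)$. Otherwise $h'\le-h/4$ on that interval, and
$$sh(s)\le se^{-s/8}h(s/2)\le3h(s/2).$$
In either case (4.8) yields $\tau_1sh(s)\le CB(s)$.

(c) Put $\sigma=B(1)/\tau_1\le p$. Up to factors depending on $p$, $\sigma$ is the expression in braces in (3.4). By (2.3),
$$\sigma^{-1}\sup_{s\ge1}sh(s)\le\Psi(\varepsilon)\le\sigma^{-1}\sup_{s\ge1}s^2h(s).$$
The left inequality and (b) exclude all $\varepsilon$ above some $\varepsilon_0(p)$. For $\varepsilon\le\varepsilon_0(p)$, bound the normal density above and below on a ball of radius $\sqrt\varepsilon$ in $E^{p+2}$. This shows that both suprema have the exact order $\varepsilon^{(p+2)/2}$. Now apply (a) and (b). ∎

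### Tests of fixed level.

*Proof of Theorem 4.* Write $\Delta=u\sqrt{2p}$. Since $\varepsilon=p+(x+o(1))\sqrt{2p}$, the central limit theorem gives
$$h_p(\Delta)\to\Phi(x-u_0)\qquad\text{if }u\to u_0<\infty.\tag{4.9}$$
By Birgé (2001, Lemma 8.1), $H_p(p+\Delta-t;\Delta)\le\exp\{-t^2/(4p+8\Delta)\}$ for $t>0$. Taking $t=\Delta/2$, we obtain, for all $p$ and $u$ beyond bounds depending only on $\alpha$,
$$h_p(\Delta)\le e^{-u/24}.\tag{4.10}$$

(a) Let $\mu=(\sqrt\Delta,0,\dots,0)'$ with $u$ fixed. A rule vanishing on $A$ has risk at least $\tau_1\Delta h_p(\Delta)$. The ratio of this bound to $T_1$ tends to $u\Phi(x-u)/\gamma$, which exceeds $1$ for a suitable $u$.

(b) Use $d=\{1-(T_1-2\tau_1)_+/|z|_\tau^2\}_+z$, and put $t=|\mu|^2_\tau/T_1$. For $r>2$, the risk bound (13) of Tan (2015) gives $G(d,\mu)\ge(T_1-2\tau_1)^2E|Z|_\tau^{-2}$. By Jensen's inequality and (3.2),
$$\frac{G(d1_{A^c},\mu)}{T_1}\ge\frac{(1-2/r)^2}{1+t}-t\,h_p(\Delta)+\frac{E1_A|d-\mu|_\tau^2}{T_1}.\tag{4.11}$$
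Fix $\gamma'\in(\gamma_+,\gamma)$. For large $p$ we have $t\le\Delta/r\le u/\gamma'$.

Suppose that the gain is negative at some $\mu=\mu_p$ for infinitely many $p$. If $u\to\infty$ along a subsequence, then $t(1+t)h_p(\Delta)\to0$ by (4.10). This contradicts (4.11).

Otherwise we may assume that $u\to u_0$ and $t\to t_0\le u_0/\gamma'$. Since $r\to\infty$, Chebyshev's inequality gives $|Z|^2_\tau/T_1\to1+t_0$ and $\langle\mu,Z\rangle_\tau/T_1\to t_0$ in probability. Hence $|d-\mu|_\tau^2/T_1\to t_0/(1+t_0)$ in probability. By (4.9), the lower limit of the right side of (4.11) is at least
$$\frac{1-t_0^2\,\Phi(x-u_0)}{1+t_0}\ge\frac{1-(\gamma_+/\gamma')^2}{1+t_0}>0,$$
again a contradiction. Lemma 1(c) completes the proof of (b).

(c) *An attainable case.* Take $\tau_1=\sqrt{p/2}/\gamma$ and $\tau_2=\dots=\tau_p=1$, so that $r/\sqrt{2p}\to\gamma$. Leave $z_1$ unchanged, and apply the positive-part James-Stein rule with constant $p-3$ to the other coordinates. The gain is at least $(p-3)^2/(p-1+\Delta)$. By (3.2), the test costs at most $\tau_1\Delta h_p(\Delta)=pu\,h_p(\Delta)/\gamma$.

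The ratio of cost to gain is thus at most $(1+o(1))(1+u\sqrt{2/p})\,u\,h_p(\Delta)/\gamma$. By (4.9) and (4.10), its supremum over $u$ has upper limit at most $\gamma_-/\gamma<1$.

*An unattainable case.* Let $k=\lceil\gamma\sqrt{2p}\rceil$ roots equal $1$ and the others equal $1/p$. Then $r=T_1=k+O(1)$. Choose $u$ with $u^2\Phi(x-u)>\gamma^2$, and put $t=u/\gamma$. Let $\mu_1,\dots,\mu_k$ be independent $N(0,t)$, the other coordinates being zero.

For $j\le k$ the posterior mean of $\mu_j$ is $tZ_j/(1+t)$. So a rule vanishing on $A$ has Bayes risk at least
$$\frac{kt}{1+t}+\frac{t^2}{(1+t)^2}\,E\Big(1_A\sum_{j\le k}Z_j^2\Big).$$
Marginally, $k^{-1}\sum_{j\le k}Z_j^2\to1+t$ in mean, and $P(A)\to\Phi(x-u)$. The bound, divided by $T_1$, tends to
$$\{t+t^2\Phi(x-u)\}/(1+t)>1.$$
The rule is therefore not dominating for large $p$. ∎

## 5. Some general comments.

The estimator (1.2) corresponds to the rule $d_j=1_{A^c}\{1-c\tau_p/(\tau_j|z|^2)\}z_j$. Expanding its risk, and using (3.1) and $E1_{A^c}\mu'Z/|Z|^2\ge0$, we find
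$$G(d,\mu)\le2c\tau_p-|\mu|_\tau^2(2h_{p+2}-h_{p+4})+T_1h_{p+2}.$$
At $\mu=(\sqrt{2p},0,\dots,0)'$ this is at most $4p\tau_p-p\tau_1H_{p+2}(\varepsilon;2p)$. So the uniform gain of (1.2) on $\{\Delta\le2p\}$ is at most $4p\tau_p$, against the optimal order $B(2p)$. Also, for fixed $p$ and $\tau_p/\tau_1\to0$, it can dominate only if $\varepsilon=O\{(\tau_p/\tau_1)^{2/(p+2)}\}$, against the optimal order (3.4).

The larger gain comes from the two leading coordinates. Taken alone they admit no improvement, and correspondingly $\Lambda(\tau)\to0$ as $T_3\to0$. The convergence is only logarithmic, however, reflecting the logarithmic capacity of the plane that underlies Brown's (1971) theory. Bickel (1984) observed that a small excess in maximum risk can buy a substantial local improvement. In (2.7) such an excess is incurred twice. It is incurred only on a region where the preceding field has gained enough to pay for it.

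The threshold $\sqrt p$ in Theorem 4 is a property of the statistic $L_n$, which ignores $Q$. Its test has little power until $\Delta$ is of order $\sqrt p$, and by then acceptance may cost a loss of order $\tau_1\sqrt p$. For example, with $Q=I$ and an equicorrelated $\Gamma$ having a fixed positive correlation, $r$ stays bounded. In large dimensions, no test of fixed level based on $L_n$ can then be part of a dominating estimator of R-type.

The absolute constants in Theorems 1–3 have not been optimized, and the weights in (2.7) are chosen for ease of proof rather than for use. The upper bound in Theorem 1 requires $s\ge1$, so it does not bound the gain at the single point $\lambda=0$. The statements about R-estimators concern limits as $n\to\infty$ with $p$ and $F$ fixed. Theorem 2 is exact in the sample size for the normal model with known dispersion.
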